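\documentclass[11pt,draftcls,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\usepackage[margin=2cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\eps}{\varepsilon}

\title{The Learning Delay Across a One-Way Noisy Link in Symmetric Binary Decision-Making}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Over ideal links, the best decentralized classifier lags behind the centralized one by a constant number of iterations, called the learning delay. We determine how far this property extends when one link is noisy. We consider symmetric binary decision problems in which one group of agents reaches another only through a symmetric binary-input channel, with no return path. All log likelihood ratios are light-tailed. Let $\eps$ be the Chernoff information of the channel minus that of the sending group. With shared randomness allowed, a bounded delay is attainable if and only if $\eps>0$. When the receiving group also has informative data, the best such delay is of order $\eps^{-1/2}$ for small $\eps$. At $\eps=0$, which includes relaying one bit over two identical binary symmetric channels, the centralized error exponent is attainable but the delay grows polynomially. Its optimal order at time $t$ is $t^{1/5}$ if $t$ is known in advance. For a single strategy serving all times, the best growth rate that can be guaranteed is $t^{(\sqrt{17}-3)/4}\approx t^{0.281}$.
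\end{abstract}

\begin{IEEEkeywords}
Social learning, learning delay, noisy links, relaying, higher-order asymptotics.
\end{IEEEkeywords}

\section{Introduction and Related Work}
In decentralized decision-making, agents observe private data streams and exchange messages over a graph to identify a common hypothesis. For independent data and ideal links, suitable local rules give every agent the error exponent of a centralized classifier~\cite{Book}.

An exponent leaves large subexponential factors undetermined. For social learning rules, these factors were bounded in~\cite{HuangWang} and evaluated for Gaussian data in~\cite{Scala}. Carpentiero, Scala, Matta, and Sayed~\cite{Source} then characterized the best decentralized strategy. Its error probability exceeds the centralized one by a constant factor. Equivalently, its learning curve is shifted by a constant \emph{learning delay}, which is governed by the graph distances. The strategy attaining this limit forwards real numbers over error-free links.

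For noisy links, the available theory concerns exponents. The basic case, where one agent observes the data and informs another through a noisy channel, was posed by Huleihel, Polyanskiy, and Shayevitz~\cite{HPS} and by Jog and Loh~\cite{JogLoh}. Ling and Scarlett~\cite{LS} proved that, for binary symmetric data and channel, the optimal exponent is the smaller of the two individual exponents. They later obtained max-flow bounds for networks~\cite{LSflow}. In particular, no exponent is lost when the channel is exactly as noisy as the data. The protocol in~\cite{LS} pays one block of latency and a polynomial factor per block, and these costs balance at a delay of order $\sqrt{t\ln t}$. To our knowledge, the optimal order has not been determined, and no polynomial lower bound was known.

In this work we find the optimal order, for symmetric binary problems with light-tailed log likelihood ratios and a single one-way noisy link. The constant delay of~\cite{Source} survives, with shared randomness, exactly when the link has \emph{strictly} more Chernoff information than the agents behind it. At equality, the delay is of order $t^{1/5}$ when the decision time is known. The model of~\cite{Source} asks one strategy to serve all times. This requirement raises the exponent to
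\begin{equation}
\alpha\triangleq\frac{\sqrt{17}-3}{4},\qquad\text{the positive root of }2\alpha^2+3\alpha=1.
\label{eq:alpha}
\end{equation}

The lower bounds come from a conflict that arises when the sender's data are ambiguous, so that its log likelihood ratio behaves as a driftless random walk. To keep the delay below $H$, the receiver must track this walk to within order $H$. That takes about $1/H^2$ nats per iteration. At equality, however, the link has no margin, and each nat sent about the walk increases the loss by a constant factor.

Several ingredients are borrowed. Encoding confidence in the number of ones of a word comes from~\cite{LS}. Reporting a log likelihood ratio when it moves by a fixed amount is level-triggered sampling~\cite{FM}. Our scrambling step is a random tree code, as used for anytime communication~\cite{SM}. The converse uses the Plotkin bound for three words, together with changes of measure in the style of~\cite{SGB}.

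Sec.~\ref{sec:perf} presents the results and the strategy that attains them. Sec.~\ref{sec:return} shows that the absence of a return path matters, and Sec.~\ref{sec:ex} gives two examples.

\section{Basic Quantities and Notation}

\subsection{Inference Problem}
The hypothesis $\theta\in\{-1,+1\}$ is uniform. Probabilities and expectations given $\theta$ are denoted by $\Pb_\theta$ and $\E_\theta$.

We call a real-valued log likelihood ratio (LLR) $X$, of $+1$ against $-1$, \emph{regular} if its moment generating function is finite everywhere and the law of $X$ under $+1$ equals the law of $-X$ under $-1$. Its Chernoff information is $E=-\ln\E_+e^{-X/2}$. Its \emph{midpoint law} $M$ is defined by
\begin{equation}
d\Pb_\theta=e^{\theta X/2-E}\,dM,
\label{eq:mid}
\end{equation}
and is symmetric about zero. Sums of independent regular LLRs are regular, and their Chernoff informations add.

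\begin{assumption}[\textbf{Likelihoods}]
\label{as:lik}
Given $\theta$, the observations are independent across agents and times, and identically distributed over time. The LLR of each observation is regular.\hfill$\square$
\end{assumption}

\subsection{Network Model and the Noisy Link}
\begin{assumption}[\textbf{Topology}]
The agents form two groups, $\cK_1$ and $\cK_2$. Each group is strongly connected by ideal links, which carry arbitrary messages one hop per iteration. One directed link goes from $\cK_1$ to $\cK_2$, and there is no other link between the groups.\hfill$\square$
\end{assumption}

Let $\lambda_t$ be the total LLR collected by $\cK_1$ at time $t$, and let $S_t=\lambda_1+\dots+\lambda_t$. Let $R_t$ be the total LLR collected by $\cK_2$ up to time $t$. The Chernoff informations per iteration of the two groups are $\cE_1>0$ and $\cE_2\ge0$, and $\cE=\cE_1+\cE_2$.

\begin{assumption}[\textbf{Noisy link}]
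\label{as:link}
The link between the groups is a memoryless channel, used once per iteration, with input $u_t\in\{-1,+1\}$. The LLR $y_t$ of its output, with respect to the input, is regular with Chernoff information $\cC>0$.\hfill$\square$
\end{assumption}

We write $W_{\pm1}$ for the two laws of $y_t$ and $W_0$ for their midpoint law. The \emph{margin} of the link is
\begin{equation}
\eps\triangleq\cC-\cE_1.
\end{equation}
Assumptions~\ref{as:lik}--\ref{as:link} are in force throughout, except in Sec.~\ref{sec:return}, where a link is added.

\begin{definition}[\textbf{Strategies}]
A strategy specifies each message as a function of the information available to its sender and of a random seed $\omega$. The seed is shared by all agents and is independent of the hypothesis, the data, and the channel noise. A \emph{known-horizon} strategy may depend on the decision time $t$. A \emph{streaming} strategy uses the same message functions for all $t$.\hfill$\square$
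\end{definition}

\section{Performance Across the Noisy Link}
\label{sec:perf}

\subsection{Some useful quantities}
\noindent\emph{Learning delay.}
Fix an agent $k\in\cK_2$. Let $p_t$ be the error probability of its maximum a posteriori decision at time $t$, and let $p_t^{\rm cen}$ be that of the centralized classifier. We set
\begin{equation}
h_t\triangleq\ln\frac{p_t}{p_t^{\rm cen}}\ge0,\qquad T_t\triangleq\frac{h_t}{\cE}.
\end{equation}
The learning delay of~\cite{Source} is the limit of $T_t$ for the best strategy over ideal links.

\vspace*{5pt}\noindent\emph{Constants.}
Choose $\Gamma$ so that each of the following has variance at least $1/\Gamma$ and satisfies $\E e^{2|X|}\le\Gamma$ under its midpoint law: $\lambda_1$, $y_1$, and, if $\cE_2>0$, $R_1$. The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on $\Gamma$ and on the diameters of the groups. In particular, $c\le\cE_1,\cE,\cC\le C$. By \eqref{eq:mid} and Lemma~\ref{lem:local} in Appendix~\ref{app:local},
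\begin{equation}
c\,e^{-t\cE}/\sqrt t\le p_t^{\rm cen}\le C\,e^{-t\cE}/\sqrt t.
\label{eq:cen}
\end{equation}

\vspace*{5pt}\noindent\emph{Reduction to two agents.}
Merging each group into one agent can only decrease $p_t$. Given the LLRs, the raw data and raw channel outputs can be simulated from the seed. For lower bounds we may therefore consider a \emph{sender}, which computes $u_t$ from $(\omega,\lambda_1,\dots,\lambda_t)$, and a \emph{receiver}, which observes $R_t$ and
\[
\cY_t\triangleq(\omega,y_1,\dots,y_t).
\]
Conversely, by forwarding within the groups, the network can run any two-agent strategy with a constant lag. By \eqref{eq:cen}, this adds at most $C$ to $h_t$. All proofs refer to the two-agent system.

\vspace*{5pt}\noindent\emph{Information sent on ambiguous data.}
Let $\Q$ be the law of the system when the $\lambda_t$ are drawn independently from their midpoint law, while the strategy and the channel operate as usual. We define the conditional mutual information
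\begin{equation}
I(r,n)\triangleq I_{\Q}\big(u_{r+1}^{r+n};\,y_{r+1}^{r+n}\,\big|\,\cY_r\big).
\end{equation}
An integer $r\ge 0$ is called \emph{admissible} for $t$ if $r\le t/2$, or if $r\le t$ and $\cE_2>0$.

\subsection{Main results}
The first theorem expresses the conflict described in the introduction.

\begin{theorem}[\textbf{Information carried by the link}]
\label{th:info}
Let $\eps\ge0$, $r\ge0$, and $n\ge1$, with $r+n$ admissible for $t$. For any strategy, with $H=1+h_t+\eps(t-r)$,
\begin{equation}
c\,\frac{n}{H^2}-1\;\le\;I(r,n)\;\le\;C\Big(H+\frac{n^2}{t}\Big).
\label{eq:info}
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:conv}.
\end{IEEEproof}

\begin{theorem}[\textbf{Nonzero margin}]
\label{th:margin}
\mbox{}
\begin{itemize}
\item[$i)$] If $\eps<0$, every strategy has $T_t\ge|\eps|t/\cE-C$.
\item[$ii)$] If $\eps>0$, a streaming strategy with a shared seed has $T_t\le C/\sqrt\eps$ for all $t$.
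\item[$iii)$] If $\eps>0$ and $\cE_2>0$, every strategy has $T_t\ge c/\sqrt\eps-C$ for all $t\ge C/\eps^3$.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
Part $i)$ is the usual cut-set bound. It follows from Lemma~\ref{lem:genie} in Appendix~\ref{app:conv} with $r=0$ and $\Phi_\pm=0$. Part $ii)$ is Lemma~\ref{lem:sub} in Appendix~\ref{app:ach}.

For $iii)$, let $t\ge n^2$ and $r=t-n$. Then \eqref{eq:info} gives $H\ge c_1n^{1/3}$ for a constant $c_1>0$. That is,
\[
h_t\ge c_1n^{1/3}-\eps n-1.
\]
The claim follows by choosing $n=\lceil(c_1/(2\eps))^{3/2}\rceil$.
\end{IEEEproof}

\begin{theorem}[\textbf{Zero margin, known horizon}]
\label{th:known}
Let $\eps=0$. Every strategy has $T_t\ge c\,t^{1/5}-C$. For every $t$, a deterministic known-horizon strategy has $T_t\le C\,t^{1/5}$.
\end{theorem}
\begin{IEEEproof}
Both claims are trivial for bounded $t$. For large $t$, use \eqref{eq:info} with $r=0$ and $n=\lceil t^{3/5}\rceil$. We obtain $c\,t^{3/5}\le H^2(H+t^{1/5})$, and hence $H\ge c\,t^{1/5}$.

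For the upper bound, use the strategy of Sec.~\ref{sec:ach} with every $L_f$ equal to a power of two $L\in[t^{1/5},2t^{1/5})$. In Lemma~\ref{lem:crit} of Appendix~\ref{app:ach}, we then have $N(x)\le2+x/(\kappa L^2)$. Choose $\sigma=(\ln5)/(\cE_1\kappa L^2)$. The supremum in \eqref{eq:crit} is at most $2\ln5$, and every other term is at most $Ct^{1/5}$.
\end{IEEEproof}

\begin{theorem}[\textbf{Zero margin, streaming}]
\label{th:stream}
Let $\eps=0$, and let $\alpha$ be given by \eqref{eq:alpha}. Every streaming strategy has
\[
\limsup_{t\to\infty}\,T_t/t^{\alpha}\ge c.
\]
A deterministic streaming strategy has $T_t\le C\,t^\alpha$ for all $t$.
\end{theorem}
\begin{IEEEproof}
Equation \eqref{eq:alpha} gives the identities
\begin{equation}
\frac{1+\alpha}{2}\,(1-2\alpha)=\alpha,\qquad\frac{1-\alpha}{4\alpha}=\frac{1+\alpha}2.
\label{eq:ids}
\end{equation}
Suppose that $1+h_t\le\eta t^\alpha$ for all large $t$, and let $n=\lceil t^{(1+\alpha)/2}\rceil$. For a streaming strategy, $I(0,n)$ does not depend on the decision time. We can thus apply the left inequality in \eqref{eq:info} at time $2n$ and the right one at time $t$. By \eqref{eq:ids},
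\[
c\,\eta^{-2}t^\alpha-1\le I(0,n)\le C(\eta+1)\,t^\alpha.
\]
Letting $t\to\infty$ shows that $\eta\ge c$.

For the upper bound, let $L_f$ be the largest power of two not exceeding $f^{\beta}$, where $\beta=\alpha/(1-2\alpha)<1$. The first $f$ frames then last between $cf^{1/(1-2\alpha)}$ and $Cf^{1/(1-2\alpha)}$ iterations. Since frame lengths are nondecreasing, the quantities in Lemma~\ref{lem:crit} satisfy
\[
\bar B\le Ct^\alpha,\qquad N(x)\le2+Cx^{1-2\alpha},\qquad\sum_ie^{-cB_i}\le C.
\]
Take $\sigma=t^{-(1-\alpha)/2}$, which is allowed for large $t$ because $\alpha<1/3$. Then $\sigma^2t=t^\alpha$. By \eqref{eq:ids}, the function $Cx^{1-2\alpha}-\sigma\cE_1x$ is negative beyond a constant multiple of $t^{(1+\alpha)/2}$, and it is $O(t^\alpha)$ before that point. Hence $h_t\le Ct^\alpha$.
\end{IEEEproof}

\subsection{Achievability}
\label{sec:ach}
All three upper bounds use one strategy. Time is divided into \emph{frames} $f=1,2,\dots$. Frame $f$ consists of $L_f$ \emph{blocks}, each of $\kappa L_f$ iterations. Here $L_f$ is a power of two, $L_{f+1}\in\{L_f,2L_f\}$, and $\kappa$ is a sufficiently large multiple of $6$ depending only on $\Gamma$.

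Blocks are numbered consecutively across frames. Block $i$ has length $B_i$, ends at time $\tau_i$ (with $\tau_0=0$), and uses the step size
\begin{equation}
\delta_i=\tfrac23\,\cC B_i.
\label{eq:step}
\end{equation}
At the end of each block, the sender performs three operations.

\vspace*{5pt}\noindent\emph{Quantization.}
In a frame with $L$ blocks, let $[j]$ be the largest power of two dividing the position $j\in\{1,\dots,L\}$, and let $[0]=L$. Define
\[
\vartheta_j=1-\tfrac14\big([j]/L\big)^{1/4}\in[\tfrac34,1).
\]
The sender keeps a residual, with $\rho_0=0$. If block $i$ has position $j$, it computes $z_i=\rho_{i-1}+S_{\tau_i}-S_{\tau_{i-1}}$. The \emph{report} $b_i$ is zero if $|z_i|<\vartheta_j\delta_i$, and is otherwise an integer nearest to $z_i/\delta_i$. The new residual is $\rho_i=z_i-b_i\delta_i$.

Thus $|\rho_i|<\vartheta_j\delta_i$ always, and $|\rho_i|\le\delta_i/2$ after a nonzero report. The lower thresholds at highly divisible positions make the timing of the reports predictable.

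\vspace*{5pt}\noindent\emph{Queueing.}
The sender keeps an integer backlog, with $q_0=0$. Let $\tilde q=q_{i-1}$, unless the step has just doubled, in which case $\tilde q$ is $q_{i-1}/2$ rounded toward zero. The \emph{symbol} $a_i$ is $\tilde q+b_i$ clipped to $[-3,3]$, and $q_i=\tilde q+b_i-a_i$.

Each rounding discards at most one old step, so the total discarded by block $i$ is at most $\delta_i$. Therefore
\begin{equation}
\big|S_{\tau_i}-\hat S_i-q_i\delta_i\big|\le2\delta_i,\qquad\text{where }\hat S_i\triangleq\sum_{l\le i}a_l\delta_l.
\label{eq:track}
\end{equation}

\vspace*{5pt}\noindent\emph{Transmission.}
Fix sets $X_a\subseteq\{1,\dots,6\}$ of size $a+3$, for $a=-3,\dots,3$, with
\[
X_{-1}=\{1,2\},\qquad X_0=\{1,3,4\},\qquad X_1=\{3,4,5,6\}.
\]
None of these three sets contains another. The $B_i$ slots following time $\tau_i$ are divided into six equal parts. The sender transmits $+1$ on the parts in $X_{a_i}$ and $-1$ on the others. Any unused slots carry $+1$.

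In the \emph{scrambled} version, the $B_i$ slots are also permuted. The permutation is uniform and is drawn from the seed independently for each $(i,b_1,\dots,b_{i-1})$.

\section{The Effect of a Return Link}
\label{sec:return}
The graphs in~\cite{Source} are strongly connected. In our graph, agent $k$ is reachable from all agents, but $\cK_2$ cannot reach $\cK_1$. This restriction cannot simply be dropped.

To see this, let $\eps=0$ and give the two-agent system an ideal return link. The sender then knows $Y_{t-1}=y_1+\dots+y_{t-1}$. Let it send $u_t=+1$ exactly when $Y_{t-1}<S_t$. In that case $e^{-y_t/2}$ has conditional mean $e^{-\cC}$. Otherwise, its conditional mean is at most $\Gamma$, and $e^{-Y_{t-1}/2}\le e^{-S_t/2}$. Hence
\[
\E_+e^{-Y_t/2}\le e^{-\cC}\,\E_+e^{-Y_{t-1}/2}+\Gamma e^{-t\cE_1},
\]
so that $\E_+e^{-Y_t/2}\le(1+\Gamma t)e^{-t\cE_1}$. The mirror bound holds under $\theta=-1$. Deciding by the sign of $Y_t+R_t$ and using \eqref{eq:cen}, we get $h_t\le\frac32\ln t+C$. An ideal return link thus reduces the delay from polynomial to at most logarithmic, although it does not change the exponent.

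\section{Illustrative Examples}
\label{sec:ex}

\subsection{Gaussian Observations}
Consider the Gaussian example of~\cite{Source}, where every agent has Kullback-Leibler divergence $\Delta$. Then $\cE_1=|\cK_1|\Delta/4$. If the link sends $\pm A$ in unit-variance Gaussian noise, then $\cC=A^2/2$. A bounded delay is attainable exactly when $A^2>|\cK_1|\Delta/2$. As $A^2$ decreases to this value, the best delay diverges as $(A^2-|\cK_1|\Delta/2)^{-1/2}$, although all graph distances stay fixed.

\subsection{Two Identical Binary Symmetric Channels}
Suppose that the sender sees $\theta$ through a binary symmetric channel with crossover probability $p\in(0,1/2)$. Let the link be an identical channel, and let the receiver have no data. This is the relaying problem of~\cite{HPS,JogLoh,LS}. Theorem~\ref{th:known} shows that its optimal error probability at time $t$ is
\[
\big(2\sqrt{p(1-p)}\big)^t\exp\big(\Theta(t^{1/5})\big).
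\]

\section{Conclusion and Future Work}
For symmetric binary problems with light-tailed LLRs, the constant learning delay of~\cite{Source} extends across a one-way noisy link exactly when the link has a positive margin, provided that a shared seed is available. At zero margin, the optimal growth exponents are $1/5$ for a known horizon and $(\sqrt{17}-3)/4$ for streaming strategies.

We have not determined the leading constants, or whether the order $\eps^{-1/2}$ is optimal when $\cE_2=0$. Other open cases are asymmetric models, more than two hypotheses, several noisy links, and a noisy return link.

\appendices

\section{Local Bounds for Random Sums}
\label{app:local}
\begin{lemma}[\textbf{Local bounds}]
\label{lem:local}
Let $\Sigma_r$ be a sum of $r$ independent copies of a symmetric variable $X$ with variance at least $1/\Gamma$ and $\E e^{2|X|}\le\Gamma$. For all real $x$ and $0<\gamma\le1$,
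\[
\E e^{-\gamma|\Sigma_r+x|}\le\frac{C}{\gamma\sqrt{r+1}}\quad(r\ge0),\qquad
\E e^{-|\Sigma_r+x|/2}\ge\frac{c}{\sqrt r}\,e^{-Cx^2/r}\quad(r\ge1).
\]
\end{lemma}
\begin{IEEEproof}
By the Berry-Esseen theorem~\cite{Feller}, $\Sigma_r$ falls in any unit interval with probability at most $C/\sqrt{r+1}$. This gives the first bound.

For the second, let $r$ be large and $|x|\le cr$. Tilt each summand by $e^{\zeta X}$ so that $\Sigma_r$ has mean $-x$. This requires $|\zeta|\le C|x|/r\le1$. By the Berry-Esseen theorem, for a large constant $M$ the event $|\Sigma_r+x|\le M$ has tilted probability at least $1/\sqrt r$. On this event, the density of the original law with respect to the tilted one is at least $e^{-|\zeta|(|x|+M)}$, since $\E e^{\zeta X}\ge1$. The bound follows.

If $|x|>cr$ or $r$ is bounded, Jensen's inequality gives the sufficient bound $e^{-(|x|+C\sqrt r)/2}$.
\end{IEEEproof}

\section{Proof of Theorem~\ref{th:info}}
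\label{app:conv}

\begin{lemma}[\textbf{Change of measure}]
\label{lem:genie}
Let $r$ be admissible for $t$. Let $\M$ be a probability law for $\cY_r$, and let $\Phi_\pm$ be square-integrable functions of $\cY_r$ such that $d\Pb_\theta\ge e^{-\Phi_\theta}d\M$ on $\cY_r$. Then
\[
h_t+\eps(t-r)\ge r\cE_1-\E_\M\frac{\Phi_++\Phi_-}2-\frac Ct\,\E_\M(\Phi_+-\Phi_-)^2-C.
\]
\end{lemma}
\begin{IEEEproof}
There is no return path, so the inputs $u_{r+1}^t$ do not depend on the future channel noise. Given $\cY_r$, draw one such word for each hypothesis, independently, from its conditional law under that hypothesis. Reveal both words to the receiver and transmit the one belonging to the true hypothesis. This preserves the law of $(\theta,\cY_t)$, and the pair of words is independent of $\theta$ given $\cY_r$.

Slots where the words agree are uninformative. By the symmetry of the channel, every other slot is equivalent to transmitting $\theta$. Hence $p_t$ is at least the error probability based on $\cY_r$, $R_t$, and $t-r$ independent transmissions of $\theta$.

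Let $\Sigma$ be the LLR of these transmissions. By \eqref{eq:mid},
\[
p_t\ge\tfrac12\,e^{-t\cE_2-(t-r)\cC}\;
\E\exp\Big(-\frac{\Phi_++\Phi_-}2-\frac{|\Sigma+R_t+\Phi_--\Phi_+|}2\Big),
\]
where $\cY_r\sim\M$, and $\Sigma$ and $R_t$ are independent with their midpoint laws. Apply Lemma~\ref{lem:local} to $\Sigma$ if $r\le t/2$, and to $R_t$ otherwise. The remaining sum has second moment at most $Ct$. Jensen's inequality and \eqref{eq:cen} complete the proof.
\end{IEEEproof}

\subsection{The left inequality in \eqref{eq:info}}
Let $r\le v\le r+n$, and define
\[
\bar S_v=\E_\Q[S_v|\cY_v],\qquad e_v=\E_\Q\big[|S_v-\bar S_v|\,\big|\,\cY_v\big].
\]
On $\cY_v$ we have $d\Pb_\theta/d\Q=e^{-v\cE_1}\E_\Q[e^{\theta S_v/2}|\cY_v]$. Any centered variable $Z$ satisfies
\[
e^{\E|Z|/2}\le\E e^{\max(Z,0)}\le1+\E e^Z\le2\,\E e^Z.
\]
Thus Lemma~\ref{lem:genie} applies at time $v$ with $\M=\Q$ and
\[
\Phi_\theta=v\cE_1-\theta\bar S_v/2-e_v/4+\ln2.
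\]
Since $\E_\Q\bar S_v^2\le Ct$, it gives
\begin{equation}
\E_\Q|S_v-\bar S_v|\le CH.
\label{eq:must}
\end{equation}

Let $\ell=\lceil MH^2\rceil$, with $M$ a large constant. Take $\lfloor n/\ell\rfloor$ disjoint intervals of length $\ell$ in $(r,r+n]$. Let $G_j$ and $\bar G_j$ be the increments of $S$ and $\bar S$ over the $j$-th interval.

By the Berry-Esseen theorem, $|G_j|>c\sqrt\ell$ with probability at least $0.9$. By \eqref{eq:must}, $|G_j-\bar G_j|<c\sqrt\ell$ with probability at least $0.9$. Hence $\Q[G_j\bar G_j>0]\ge0.8$. Under the product of the marginals this probability is at most $1/2$, because $G_j$ is symmetric. Pinsker's inequality therefore gives $I_\Q(G_j;\cY_{r+n})\ge0.18$.

The $G_j$ are independent of each other, and $\lambda_{r+1}^{r+n}$ is independent of $\cY_r$. Consequently,
\[
0.18\,\lfloor n/\ell\rfloor\le I_\Q(\lambda_{r+1}^{r+n};\cY_{r+n})
=I_\Q(\lambda_{r+1}^{r+n};y_{r+1}^{r+n}|\cY_r)\le I(r,n),
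\]
which proves the claim.

\subsection{The right inequality in \eqref{eq:info}}
\noindent\emph{Three continuations.}
For $\chi\in\{-,0,+\}$, let $\Q^\chi$ be the law under which $\lambda_1,\dots,\lambda_r$ follow the midpoint law and the next $n$ LLRs follow hypothesis $\chi$. Here $\chi=0$ means the midpoint law. By causality, $\cY_r$ has the same law in all three cases.

Draw $\cY_r$ from this law. Given $\cY_r$, draw three independent data sequences $\lambda^\chi\sim\Q^\chi(\cdot|\cY_r)$ of length $r+n$. Let $u^\chi$ be the inputs they produce in the window $(r,r+n]$. Three binary symbols contain at most two unequal pairs, so the Hamming distances satisfy
\begin{equation}
d(u^0,u^+)+d(u^-,u^0)+d(u^-,u^+)\le2n.
\label{eq:plotkin}
\end{equation}

\noindent\emph{Applying Lemma~\ref{lem:genie} to each pair.}
Fix $(\chi_-,\chi_+)\in\{(0,+),(-,0),(-,+)\}$. Generate outputs $y'$ in the window as follows. Where $u^{\chi_-}$ and $u^{\chi_+}$ agree, use the channel with their common input. Elsewhere, use $W_0$. Let $\M$ be the law of $(\cY_r,y')$.

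For each $\theta$, put $\chi=\chi_\theta$ and let $V_\theta$ be the conditional law of $y'$ given $(\cY_r,u^\chi)$. The log density of the law of $(\lambda^\chi,\cY_r,y')$ with respect to the true law under $\theta$ is
\begin{equation}
J_\theta=\ln\frac{d\Q^\chi}{d\Pb_\theta}(\lambda^\chi)+\ln\frac{dV_\theta}{dW_{u^\chi}}(y'),
\label{eq:J}
\end{equation}
where $W_u$ is the output law for the word $u$. By Jensen's inequality, $\Phi_\theta=\E[J_\theta|\cY_r,y']$ satisfies $d\Pb_\theta\ge e^{-\Phi_\theta}d\M$.

The first term of \eqref{eq:J} equals $v\cE_1-\theta S_v/2$, evaluated on $\lambda^\chi$. Here $v=r$ if $\chi=\theta$, and $v=r+n$ if $\chi=0$. Its mean is $v\cE_1$. The second term has modulus at most $\sum_i(\cC+|y_i'|/2)$. Since $D(W_0\|W_{\pm1})=\cC$, its mean is
\[
\cC\,\E d(u^{\chi_-},u^{\chi_+})-I\big(u^{\chi_{-\theta}};y'\,\big|\,\cY_r,u^{\chi_\theta}\big).
\]
These expressions also give $\E(\Phi_\theta-r\cE_1)^2\le C(t+n^2)$.

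Apply Lemma~\ref{lem:genie} at time $r+n$ to the three pairs and add the results. Discard all mutual informations except
\[
I'\triangleq I(u^0;y'|\cY_r,u^+),
\]
which belongs to the pair $(0,+)$. Using \eqref{eq:plotkin}, we obtain
\[
3\big(h_t+\eps(t-r-n)\big)\ge2n\cE_1-2n\cC+\tfrac12I'-Cn^2/t-C.
\]
Therefore $I'\le C(H+n^2/t)$.

\vspace*{5pt}\noindent\emph{Comparing the two channels.}
It remains to prove that $I(r,n)\le CI'$. Consider a binary-input channel with output laws $A$ and $A'$, and input probabilities $(\pi,1-\pi)$. By Pinsker's inequality and convexity, its mutual information lies between
\[
2\pi(1-\pi)\,\mathrm{TV}(A,A')^2\quad\text{and}\quad\pi(1-\pi)\big(D(A\|A')+D(A'\|A)\big).
\]
Condition throughout on $(\cY_r,u^+)$. Then $u^0$ has its law under $\Q(\cdot|\cY_r)$, and $y'$ is obtained from $u^0$ through a memoryless channel. Its two output laws in slot $i$ are $W_{u_i^+}$ and $W_0$, which are at total variation distance at least $c$.

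Let $y$ be a conditionally independent output of the true channel with input $u^0$. The joint channel to $(y_i,y_i')$ has divergences at most $C$. By the chain rule,
\begin{align*}
I(u^0;y)\le I(u^0;y,y')
&\le C\sum_i\E\,\mathrm{Var}(u_i^0|y_{<i},y'_{<i})\\
&\le C\sum_i\E\,\mathrm{Var}(u_i^0|y'_{<i})\le C\,I(u^0;y').
\end{align*}
Averaging over $(\cY_r,u^+)$ completes the proof.

\section{Analysis of the Strategy}
\label{app:ach}
Fix $t$, and let $n$ be the number of words completely received by time $t$. Put $\bar B=B_{n+1}$, so that $t-2\bar B<\tau_n\le t$.

Let $\Q_\sigma$ be the law under which the $\lambda_t$ are independent, with the midpoint law tilted by $e^{\sigma\lambda}$. We always assume that $|\sigma|\le c_0\kappa/\bar B$, where $c_0\le1/6$ is a small constant. Thus $|\sigma|L\le c_0$ in every frame considered. The tilted mean is at most $C|\sigma|$ in modulus, so Bernstein's inequality gives
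\begin{equation}
\Q_\sigma[|S_r|\ge x]\le2e^{-c\min(x^2/r,\,x)}\qquad\text{for }x\ge C|\sigma|r.
\label{eq:bern}
\end{equation}
A report with $|b_i|\ge2$ requires $|S_{\tau_i}-S_{\tau_{i-1}}|\ge|b_i|\delta_i/4$. Writing $b^i=(b_1,\dots,b_i)$, we get
\begin{equation}
\Q_\sigma(b_i|b^{i-1})\le2e^{-cB_i|b_i|}\qquad\text{for }|b_i|\ge2.
\label{eq:large}
\end{equation}
Whenever we take $\kappa$ large, the constants being compared with it do not depend on $\kappa$.

\subsection{Sums over report sequences}
\begin{lemma}[\textbf{One sequence}]
\label{lem:one}
Suppose that blocks $m+1,\dots,m'$ meet $N$ frames, where $m\le m'\le n$. For any history $b^m$,
\[
\sum_{b_{m+1},\dots,b_{m'}}\Q_\sigma(b_{m+1},\dots,b_{m'}|b^m)^{1/3}\le\bar B\,5^N.
\]
\end{lemma}
\begin{IEEEproof}
Extending the sequences to the end of a frame can only increase the sum. Consider one frame with $L$ blocks. For a history ending at position $j$, let $F$ be the corresponding sum over continuations to the end of the frame. Call $j$ a \emph{restart} if $j=0$ or if the report at position $j$ is nonzero.

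We show by backward induction that $F\le5$ at every restart. At $j=L$ we have $F=1$. For $j<L$, classify the continuations into three types.

\emph{a)} No nonzero report occurs before position $L$, and the last report is in $\{-1,0,1\}$. These continuations contribute at most $3$.

\emph{b)} The first nonzero report has modulus at least $2$. By \eqref{eq:large} and induction, the contribution is at most $5L\sum_{|b|\ge2}(2e^{-c\kappa L|b|})^{1/3}$. This is at most $1$ for large $\kappa$.

\emph{c)} The first nonzero report is $\pm1$, at a position $i<L$. Let $g=L/[i]$ and $j'=\max(j,i-[i])$. Either $[j']\ge2[i]$, or a nonzero report was made at $j'$. In both cases, the residual at $j'$ has modulus at most $(1-\frac14(2/g)^{1/4})\delta$. To reach the threshold at $i$, the LLRs of the at most $[i]$ intervening blocks must sum to at least $\delta g^{-1/4}/22$ in modulus. By \eqref{eq:bern}, this has probability at most $2e^{-c\kappa\sqrt g}$. At most $g$ positions share a given value of $g$. The contribution is thus at most
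\[
5\sum_{g\in\{2,4,8,\dots\}}2g\,\big(2e^{-c\kappa\sqrt g}\big)^{1/3},
\]
which is at most $1$ for large $\kappa$.

This closes the induction. From an arbitrary position, type \emph{c)} contributes at most $10L$, so $F\le14L$. Multiplying over the frames gives $14L\,5^{N-1}\le\bar B\,5^N$.
\end{IEEEproof}

For two report sequences $b$ and $b'$, we put primes on all quantities derived from $b'$. Let $\nu_i$ be the number of slots in which the $i$-th word is $+1$ for $b$ and $-1$ for $b'$. Set $w_i=e^{-2\cC\nu_i}$. In the scrambled version, $w_i$ denotes the mean of this quantity over the seed.

\begin{lemma}[\textbf{Two sequences}]
\label{lem:two}
Fix $s\in[\frac13,\frac23]$ and two histories up to block $i-1$. Let
\[
Z_i=\sum_{b_i,b_i'}\Q_\sigma(b_i|b^{i-1})^{1-s}\,\Q_\sigma(b'_i|b'^{\,i-1})^{s}\,w_i\,
100^{\,|q_i|+|q_i'|-|q_{i-1}|-|q_{i-1}'|}.
\]
Then $Z_i\le1+e^{-cB_i}$. In the scrambled version, $Z_i\le1/4$ if the two histories differ.
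\end{lemma}
\begin{IEEEproof}
We have $|q_i|\le|q_{i-1}|+|b_i|$. By \eqref{eq:large}, the terms with $\max(|b_i|,|b_i'|)\ge2$ sum to at most $e^{-cB_i}$.

Consider the remaining nine terms. In these, neither backlog grows in modulus, and a nonzero backlog shrinks by at least one. If either previous backlog is nonzero, the nine terms therefore sum to at most $9/100$.

If both previous backlogs vanish, then $a_i=b_i$ and $a_i'=b_i'$. Suppose first that the two words use the same arrangement of slots. The three diagonal terms sum to at most $1$ by H\"older's inequality. The other six have $\nu_i\ge B_i/6$, because $X_{a_i}\not\subseteq X_{a_i'}$.

If instead the permutations are independent, $\nu_i$ is hypergeometric, with mean at least $B_i/9$ and variance at most $B_i$. Then $w_i\le C/B_i$ in all nine terms. Both claims follow for large $\kappa$.
\end{IEEEproof}

\subsection{Reduction to pairs of records}
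Under $\theta=+1$, let $m'$ be the last index $i\le n$ with $a_i<3$, or zero if there is none. The \emph{record} is the sequence $b'$ of the first $m'$ reports. Under $\theta=-1$, define $m$ and the record $b$ in the same way, using $a_i>-3$. The later words are constant, so a record and the seed determine all $n$ transmitted words.

A positive backlog forces the symbol $3$, and a negative one forces $-3$. Hence $q'_{m'}\le0$ and $q_m\ge0$. By \eqref{eq:track}, the data producing the respective records satisfy
\begin{equation}
S_{\tau_{m'}}\le\hat S'_{m'}+C\bar B,\qquad S_{\tau_m}\ge\hat S_m-C\bar B.
\label{eq:rec}
\end{equation}

Write the law of the receiver's observations under each hypothesis as a sum over records, and use
\begin{equation}
\min\Big(\sum_bA_b,\sum_{b'}A'_{b'}\Big)\le\sum_{b,b'}A_b^{1-s}(A'_{b'})^{s}.
\label{eq:union}
\end{equation}
Here $s\in[0,1]$ may be chosen separately in each term. We treat $m\le m'$; the other case follows by exchanging the hypotheses.

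Let $d$ be the Hamming distance between the two input sequences. Block $i$ contributes $B_i(a_i'-a_i)/6+2\nu_i$ to $d$. Moreover, $a_i=-3$ for $i>m$, and $a_i'=3$ for $i>m'$. Using \eqref{eq:step}, we obtain
\begin{equation}
\tfrac14(\hat S'_{m'}-\hat S_m)-\cC d
=-2\cC\sum_{i\le m}\nu_i-\tfrac{\cC}2(\tau_{m'}-\tau_m)-\cC(\tau_n-\tau_{m'}).
\label{eq:key}
\end{equation}

\begin{lemma}[\textbf{Zero margin}]
\label{lem:crit}
Let $\eps=0$ and $0<\sigma\le c_0\kappa/\bar B$. Let $N(x)$ be the largest number of frames met by $x$ consecutive iterations. Without scrambling,
\begin{equation}
h_t\le C\Big(\bar B+\ln t+\sigma^2t+\sum_{i\le n}e^{-cB_i}\Big)
+\sup_{x\ge0}\big(N(x)\ln5-\sigma\cE_1x\big).
\label{eq:crit}
\end{equation}
\end{lemma}
\begin{IEEEproof}
For $m\le m'$, take $s=\frac12+\sigma$. For one observation,
\[
\frac{d\Pb_+}{d\Q_\sigma}=e^{(1-s)\lambda-\cE_1+O(\sigma^2)},\qquad
\frac{d\Pb_-}{d\Q_\sigma}=e^{-s\lambda-\cE_1+O(\sigma^2)},
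\]
where the error terms do not depend on $\lambda$. Together with \eqref{eq:rec}, these identities bound the probabilities of the two records.

Integrating a term of \eqref{eq:union} over the channel outputs and the receiver's data gives the factor $e^{-\cC d-t\cE_2+O(\sigma^2t)}$. Also, $s(1-s)=\frac14-\sigma^2$ and $|\hat S_m|,|\hat S'_{m'}|\le Ct$. By \eqref{eq:key} and $\cC=\cE_1$, the pair $(b,b')$ thus contributes at most
\[
e^{-t\cE+C(\bar B+\sigma^2t)}\;e^{-\sigma\cE_1(\tau_{m'}-\tau_m)}\;
\Q_\sigma(b)^{1-s}\,\Q_\sigma(b')^s\prod_{i\le m}w_i.
\]
Sum over $b'_{m+1},\dots,b'_{m'}$ using Lemma~\ref{lem:one}. Then insert the factor $100^{|q_m|+|q_m'|}\ge1$ and apply Lemma~\ref{lem:two} to blocks $m,m-1,\dots,1$. There are at most $(t+1)^2$ pairs $(m,m')$, so \eqref{eq:cen} yields \eqref{eq:crit}.
\end{IEEEproof}

\begin{lemma}[\textbf{Positive margin}]
\label{lem:sub}
Let $\eps>0$. Let every $L_f$ equal the smallest power of two $L\ge\max(1,\eps^{-1/2})$. With scrambling, $h_t\le C/\sqrt\eps$ for all $t$.
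\end{lemma}
\begin{IEEEproof}
All blocks have length $B=\kappa L$. For two records, let $j$ be the length of their longest common prefix. In \eqref{eq:union}, choose $s=\frac12-B^{-2}$ if $\hat S_j+R_t\ge0$, and $s=\frac12+B^{-2}$ otherwise.

Bound the record probabilities using $\Q=\Q_0$ and \eqref{eq:rec}. The inputs agree on the first $j$ words. Apart from the powers of $\Q$, moving $s$ away from $\frac12$ therefore adds at most
\[
-|\hat S_j+R_t|/B^2+C(n-j)/B
\]
to the exponent. The last term is at most $(n-j)/(2L)$ for large $\kappa$. Permutations for different blocks are independent. After averaging over them, \eqref{eq:key} bounds the contribution of a pair with $m\le m'$ by
\[
e^{CB-t\cE}\;\E\bigg[\Q(b)^{1-s}\Q(b')^s\prod_{i\le m}w_i\,
\exp\Big(-\frac{\eps B}2(n-m)+\frac{n-j}{2L}-\frac{|\hat S_j+R_t|}{B^2}\Big)\bigg].
\]
The expectation is over $R_t$ under its midpoint law.

Fix $m$, $m'$, $R_t$, and the common prefix, which together fix $s$. By Lemma~\ref{lem:one}, summing over the reports after block $m$ costs at most $25B\,5^{(n-m)/L}$. Since $\eps B/2\ge3/L$ and $\ln5<2$, these blocks retain a factor $e^{-1/L}$ each. By Lemma~\ref{lem:two}, each of the blocks $j+2,\dots,m$ contributes at most $1/4\le e^{-1/L}$. If $j<m$, block $j+1$ contributes at most $2$. The backlog weights telescope to $100^{2|q_j|}$. Hence
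\begin{equation}
p_t\le e^{CB-t\cE}\sum_{j=0}^n(n-j+1)^2e^{-(n-j)/(2L)}\;
\E_\Q\Big[10^{4|q_j|}e^{-|\hat S_j+R_t|/B^2}\Big].
\label{eq:subsum}
\end{equation}

By \eqref{eq:track}, the last expectation is at most $C\,\E_\Q[e^{11|q_j|}e^{-|S_{\tau_j}+R_t|/B^2}]$. While the backlog keeps one strict sign, three units are served per block. Looking back to the start of such a run gives
\[
|q_j|\le\max_{0\le r\le j}\big(|S_{\tau_j}-S_{\tau_{j-r}}|/\delta+2-3r\big).
\]
Bound the exponential of this maximum by a sum over $r$. For large $\kappa$, we have $\E_\Q e^{11|S_{rB}|/\delta}\le2e^r$. The sum $S_{\tau_{j-r}}$ is independent of the last $r$ blocks and of $R_t$. Lemma~\ref{lem:local} therefore bounds the expectation in \eqref{eq:subsum} by
\[
CB^2\sum_{r=0}^j\frac{e^{-32r}}{\sqrt{j-r+1}}\le\frac{CB^2}{\sqrt{j+1}}.
\]
Finally, $t\le2B(n+1)\le2B(j+1)(n-j+1)$. Substituting into \eqref{eq:subsum} gives $p_t\le e^{CB}e^{-t\cE}/\sqrt t$. By \eqref{eq:cen}, $h_t\le CB\le C/\sqrt\eps$.
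\end{IEEEproof}

\end{document}
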